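# The largest baseline that can be sustained on a moving horizon, with an application to bearing-only Active SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much parallax a planar robot with speed at most $U$ can keep, in every direction, on every time window of duration $T$. The width of the path travelled during each window can be held at $\lambda^*UT$ forever, where $\lambda^*=0.3623\ldots$, and any larger value is lost after an explicitly bounded time. The only path defined for all past and future times that attains this value is a circle of which each window covers about $267^\circ$. Below the threshold, the largest long-run travel speed is proportional, up to absolute constants, to the distance to the threshold. For bearing-only Simultaneous Localisation and Mapping (SLAM) with known robot positions, small bounded noise, long windows and distant landmarks in all directions, this gives the smallest sustainable uncertainty of the window data to leading order.

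## I. INTRODUCTION

Moving Horizon Estimation (MHE) discards old measurements, so a controller that works with it must keep renewing the information in the window. A common way to do so is to add an excitation constraint to a Model Predictive Control (MPC) scheme, see [1], [2]. Flayac, Nair and Shames [3] bound the Observability Grammian of the window from below and assume that this constraint remains feasible. In their bearing-only SLAM simulation, the robot moves along roughly circular arcs. Circles are known to be sufficient for observability in this problem [4], and the excitation supplied by a full revolution has been computed for a related calibration problem [5]. Feasibility can also be secured by tracking a reference whose period is the length of the window [6]. However, these results do not say how high an observability constraint can be set before every controller eventually violates it, or whether circles are the best way to meet it.

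Under bounded noise, the accuracy with which a distant landmark is located is governed by the *baseline*, that is, the extent of the recent path across the line of sight. With landmarks in all directions, the relevant quantity is therefore the width of the recent path. For a single window, maximising the width is Bellman's lost-in-a-forest problem for a strip. Zalgaller [7] showed that the best ratio of width to length is $1/2.278\ldots\approx0.4389$, see also [8], [9]. If the path closes up after each window, Barbier's theorem gives the best ratio $1/\pi\approx0.3183$, see [10]. Recent work treats space curves [10], [11] and other forests [12], but still concerns a single arc. To our knowledge, the problem in which *every* window of an infinite path must be wide has not been considered.

In this paper, we show that the sustainable ratio in the plane is $\lambda^*=0.3623\ldots$, strictly between the two classical values. Among paths defined on the whole time axis, it is attained only by a circle that does not close up within one window. We also show that the long-run travel speed must vanish linearly as the required ratio approaches $\lambda^*$, which quantifies the conflict between guidance and probing. Competing paths are only assumed to be Lipschitz.

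The proof averages over directions, as in the Cauchy–Crofton proof of Barbier's theorem. It also uses a moving-window relative of Wienholtz's alternation theorem [10, Section 3], and a storage function in the spirit of economic MPC [13]. The main new ingredients are Lemma 4.3 and the sharp inequality of Proposition 5.1.

Section II fixes the notations, and Section III relates estimation accuracy to width. Sections IV and V study the projections of a path that satisfies the width constraint. The main results are proved in Section VI and applied to the sampled SLAM problem in Section VII.

## II. NOTATIONS

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $n_\phi=(\cos\phi,\sin\phi)$. Integrals in $\phi$ are over $\mathbb R/2\pi\mathbb Z$ unless stated otherwise. The measure and the indicator of a set $A$ are $|A|$ and $\mathbf 1_A$, and $r_+=\max(r,0)$. The *oscillation* of a real function is its maximum minus its minimum, and *variation* means total variation. For a compact $K\subset\mathbb R^2$, $w_\phi(K)$ is the oscillation of $\langle n_\phi,\cdot\rangle$ on $K$, and $w(K)=\min_\phi w_\phi(K)$ is the *width* of $K$.

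Let $\alpha=2.3311\ldots$ be the root of $\tan(\alpha/2)=\alpha$ in $(0,\pi)$, and set
$$c=\sin\alpha=\frac{1-\cos\alpha}{\alpha}=0.7246\ldots,\qquad \lambda^*=\frac c2,\qquad \beta=\pi-\alpha. \tag{1}$$
Note that $2\pi/3<\alpha<3\pi/4$, so that $\pi/4<\beta<\pi/3$.

## III. PROBLEM SETUP

### A. Estimation accuracy and baseline

As in [3], consider a planar robot that measures the bearing of a landmark $\bar p$:
$$x_{t+1}=x_t+\Delta u_t,\qquad y_t=h(x_t,\bar p)+v_t,\qquad h(x,p)=\frac{p-x}{\|p-x\|}. \tag{2}$$
We assume that $\|u_t\|\le U$, that $\|v_t\|\le\nu$, and that the positions $x_t$ are known. For a window of $L$ samples, set $X_t=\{x_{t-L+1},\dots,x_t\}$ and $\rho=UL\Delta$. Below, $k$ ranges over the window and $\bar p\notin X_t$.

The landmark positions consistent with the window form the set
$$\mathcal P_t=\{p\notin X_t:\ \|y_k-h(x_k,p)\|\le\nu\ \text{for all }k\}.$$
No estimator based on these data can guarantee an error smaller than half the diameter of $\mathcal P_t$. Let $H_k$ be the vector $(x_k-\bar p)/\|x_k-\bar p\|^2$ rotated by a right angle. The Grammian of [3] is $\mathcal O=\sum_kH_kH_k^T$. The counterpart of its smallest eigenvalue for bounded noise is
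$$\delta_t(\bar p)=\min_{\|q\|=1}\max_k|H_k^Tq|.$$
The next statement is a form of the classical stereo error law.

**Proposition 3.1.**

(i) *Fix $X_t$ and $\bar p$ with $\delta_t(\bar p)>0$. As $\nu\to0$, $\operatorname{diam}\mathcal P_t\le(2+o(1))\nu/\delta_t(\bar p)$ for all admissible noises, with equality when the realised noise is zero.*

(ii) *If $\bar p=x_t+d\,n_\phi$ with $d\ge2\rho$, then, with an absolute implied constant,*
$$\delta_t(\bar p)=\frac{w_{\phi+\pi/2}(X_t)}{2d^2}+O\Big(\frac{\rho^2}{d^3}\Big). \tag{3}$$

*Proof.* (i) Two of the lines joining $\bar p$ to the points $x_k$ are distinct. Their intersection depends smoothly on their directions, so $\mathcal P_t$ lies within $O(\nu)$ of $\bar p$. Since $\|\nabla_ph(x_k,\bar p)q\|=|H_k^Tq|$, any $p,p'\in\mathcal P_t$ satisfy $\max_k|H_k^T(p-p')|\le2\nu+O(\nu^2)$. For zero noise, $\mathcal P_t$ contains $\bar p\pm(1-o(1))\nu q/\delta_t(\bar p)$, where $q$ attains the minimum defining $\delta_t(\bar p)$.

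(ii) Take coordinates in which $\bar p=0$ and $x_t=(d,0)$, and let $\xi_k$ be the slope of the vector $x_k$. Then $|H_k^Tq|=d^{-1}(1+O(\rho/d))\,|\xi_kq_1-q_2|$. The oscillation of the slopes is $2\kappa=w_{\phi+\pi/2}(X_t)/d+O(\rho^2/d^2)$. Since $\xi_t=0$, every unit vector $q$ satisfies
$$\max_k|\xi_kq_1-q_2|\ge\max(\kappa|q_1|,|q_2|)\ge\kappa/\sqrt{1+\kappa^2}.$$
The left-hand side is at most $\kappa$ when $q_2/q_1$ is the midrange of the slopes. ∎

### B. The baseline constraint

By (3), the worst landmark direction is governed by $w(X_t)$. We study the corresponding constraint in continuous time and return to (2) in Section VII.

**Definition 3.1.** Fix $U,T>0$. A *path* is a $U$-Lipschitz map $x:J\to\mathbb R^2$, where $J$ is a closed interval with $T\le|J|\le\infty$. It *has level* $\lambda>0$ if
$$w\big(x([t,t+T])\big)\ge\lambda UT\quad\text{whenever }[t,t+T]\subset J.$$

An *optimal circle* is the image, under an isometry of the plane, of the path
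$$x^*(t)=R\,n_{2\alpha t/T},\qquad R=\frac{UT}{2\alpha},\qquad t\in\mathbb R. \tag{4}$$

**Lemma 3.2.** *Optimal circles have level $\lambda^*$.*

*Proof.* A window covers an arc of angle $2\alpha>\pi$, so it contains a point where $\langle n_\phi,x^*\rangle=\pm R$. The arc extends by an angle of at least $\alpha$ on one side of that point. Hence $w_\phi\ge R(1-\cos\alpha)=\lambda^*UT$. ∎

## IV. VALLEYS OF THE PROJECTED PATH

Since $\lambda^*>1/3$, only levels $\lambda>1/3$ need to be analysed. Taking $\lambda UT$ and $\lambda T$ as units of length and time gives the following normalisation, which is in force in Sections IV and V.

**Assumption 4.1.** The map $x:J\to\mathbb R^2$ is $1$-Lipschitz, $\ell=1/\lambda<3$, and $w(x([t,t+\ell]))\ge1$ whenever $[t,t+\ell]\subset J$.

A time is called *interior* if its distance to the complement of $J$ exceeds $\ell$. We fix $\eta\in(\ell/3,1)$ and write $z_\phi=\langle n_\phi,x\rangle$, or simply $z$. We will use the following immediate consequence of Assumption 4.1.

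**(P)** *A compact interval on which $z$ has oscillation less than $1$ has length less than $\ell$. In particular, the variation of $z$ on it is less than $3\eta$.*

**Definition 4.1.** A *valley* of $z$ is an interval $W=(a,b)$, with $[a,b]\subset J$, such that
$$z(a)=z(b)=m+1\quad\text{and}\quad z<m+1\text{ on }W,\qquad\text{where }m=\min_{[a,b]}z.$$
Its *bottoms* are the times in $W$ at which $z=m$. For an interior time $s$, $V(s)$ is the set of angles $\phi$ such that $s$ lies in a valley of $z_\phi$. The subset $V_0(s)$ consists of those angles for which $s$ lies between the first and the last bottom of that valley, inclusive.

By (P), every valley satisfies $2\le|W|\le\ell$. Distinct valleys of $z$ are disjoint. Indeed, if two valleys meet and have minima $m\le m'$, the first is contained in the second, so $m=m'$ and they coincide.

In what follows, perturbations of $x$ are locally uniform and taken among maps satisfying Assumption 4.1.

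**Lemma 4.1.** *Let $s$ be interior.*

(i) *Let $s\in[a',b']$. Suppose that $z$ has minimum $m$ and oscillation less than $1$ on $[a',b']$, and that $z(a'),z(b')\ge m+\eta$. Then $[a',b']$ lies in a valley with minimum $m$.*

(ii) *If $s$ and $t$ lie in the same valley of $z_\phi$, this remains true after small perturbations of $s$, $\phi$ and $x$.*

*Proof.* (i) Let $W$ be the component of $\{z<m+1\}$ containing $[a',b']$. If $z$ returned to the value $m$ in $W$ at a first time $t>b'$, it would have oscillation less than $1$ and variation at least $3\eta$ on $[a',t]$. This contradicts (P). The same holds before $a'$, so $z\ge m$ on $W$. By (P), $|W|\le\ell$. Thus $W$ does not reach the ends of $J$ and is a valley.

(ii) Choose $[a',b']$ inside the valley, with $s$, $t$ and a bottom in its interior, and with $z(a'),z(b')>m+\eta$. The hypotheses of (i) then persist under small perturbations. ∎

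We now define whether $z_\phi$ is rising or falling at an interior time $s$, in a way that ignores small oscillations. The ranges $z_\phi([t,s])$, for $t\in[s-\ell,s]$, are nested intervals whose length varies continuously from $0$ to at least $1$. Exactly one of these ranges has length $\eta$, and we call it the *past strip*. The *future strip* is defined in the same way from the ranges $z_\phi([s,t])$. Write their centres as $z_\phi(s)+\mu_-(s,\phi)$ and $z_\phi(s)+\mu_+(s,\phi)$, and set
$$D=\mu_+-\mu_-,\qquad \sigma=\operatorname{sign}D\in\{-1,0,1\}.$$
The functions $\mu_\pm$ are bounded and, by uniqueness of the strips, have closed graphs. They are therefore continuous in $(s,\phi,x)$. They are also *odd*, meaning that they change sign when $\phi$ is replaced by $\phi+\pi$.

**Lemma 4.2.** *Let $s$ be interior.*

(i) *If $s$ lies in a valley of $z_\phi$, then $\sigma(s,\phi)=-1$ if $s$ precedes all its bottoms and $\sigma(s,\phi)=1$ if $s$ follows them all. If $\phi\in V_0(s)$, then $\mu_-=\mu_+>0$.*

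(ii) *If $D(s,\phi)=0$, then $\phi$ or $\phi+\pi$ belongs to $V_0(s)$. In particular, $V_0(s)\ne\emptyset$.*

*Proof.* (i) The variation of $z$ on the valley $(a,b)$ is at most $\ell$. Between the first and the last bottom, we therefore have $z-m\le(\ell-2)/2<\eta/2$. If $\phi\in V_0(s)$, both strips are thus $[m,m+\eta]$, and their centre exceeds $z(s)$.

Suppose now that $s$ follows the last bottom $\tau$. Write the strips as $z([t,s])=[k_-,k_-+\eta]$ and $z([s,t'])=[k_+,k_++\eta]$, and assume that $k_+\le k_-$. Since $z([a,s])$ has length $1$, we have $t>a$. Hence $k_++\eta\le k_-+\eta<m+1$, which gives $t'<b$. There is no bottom in $[s,t']$, so $k_-\ge k_+>m$, which gives $t>\tau$. Thus $z$ falls from $k_-+\eta$ to $k_+$ inside $(\tau,b)$. Its variation on the valley is then at least $2+2\eta>\ell$, a contradiction. Hence $\sigma=1$. The remaining case follows by reversing time.

(ii) Both ends of the common strip are attained on each side of $s$. So there are times $t_1<t_2\le s\le t_3<t_4$ at which $z$ is at an end of the strip, with $z(t_1)\ne z(t_2)$ and $z(t_3)\ne z(t_4)$, and $z$ stays in the strip on $[t_1,t_4]$. By (P), $z(t_2)=z(t_3)$. After replacing $\phi$ by $\phi+\pi$ if necessary, this value is the lower end. Lemma 4.1(i), applied to $[t_1,t_4]$, gives the claim. Finally, $D(s,\cdot)$ is continuous and odd, so it has a zero. ∎

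The next lemma is where different directions interact.

**Lemma 4.3.** *If $\psi\in V_0(s)$, then $[\psi-\pi/3,\psi+\pi/3]\subset V(s)$.*

*Proof.* The set $V(s)$ is open and contains $\psi$. It suffices to show that it contains every limit $\phi$ of its points with $|\phi-\psi|\le\pi/3$. Passing to the limit along a subsequence of valleys and bottoms gives $a\le s\le b$ and $\tau\in(a,b)$ such that $b-a\le\ell$ and
$$m=z_\phi(\tau)\le z_\phi\le m+1=z_\phi(a)=z_\phi(b)\quad\text{on }[a,b].$$
If $z_\phi<m+1$ on the closed interval between $s$ and $\tau$, then the component of $\{z_\phi<m+1\}$ containing that interval is a valley, and $\phi\in V(s)$.

Otherwise, after reversing time if necessary, $z_\phi(t)=m+1$ for some $t\in[s,\tau)$. Then $z_\phi$ falls by $1$ on $I=[t,\tau]$, and $\tau\le b-1\le s+\ell-1$.

Let $(a',b')$ be the valley of $z_\psi$ containing $s$, and let $\tau'\ge s$ be its last bottom. Then $z_\psi$ rises by $1$ on $I'=[\tau',b']$. Its first bottom is no later than $s$, so $a'\le s-1$ and $b'\le s+\ell-1$.

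Both $I$ and $I'$ thus lie in $[s,s+\ell-1]$. Since $\|n_\psi-n_\phi\|\le1$,
$$2=\int\langle\mathbf 1_{I'}n_\psi-\mathbf 1_In_\phi,\dot x\rangle\,dt\le|I\cup I'|\le\ell-1<2,$$
which is impossible. ∎

## V. A DISSIPATION INEQUALITY

For interior times $s$ at which $x$ is differentiable, define
$$f(s,\phi)=\mathbf 1_{V(s)}(\phi)\big(\sigma(s,\phi)\,\dot z_\phi(s)-c\big),\qquad E(s)=-\int f(s,\phi)\,d\phi.$$
These functions are bounded, and they are measurable by Lemma 4.1(ii). We will compare the integrals of $f$ with respect to time and to direction.

### A. Integration in time

By Lemma 4.2(i), the function $\sigma\cdot(z-m)$ is a primitive of $\sigma\dot z$ on a valley. It runs from $-1$ to $1$ and stays in $[-1,1]$. The integral of $\sigma\dot z$ is therefore $2$ over a whole valley, and non-negative over an initial or final part of one.

Let $[s_0,s_1]$ be an interval of interior times of length $S\ge\ell$. Since $|W|\le\ell=1/\lambda$, the integral of $\sigma\dot z-2\lambda$ is non-negative over each valley contained in $[s_0,s_1]$. At most two valleys are cut by $s_0$ or $s_1$, and each contributes at least $-2$. For every $\phi$, this gives
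$$F(\phi):=\int_{s_0}^{s_1}f(s,\phi)\,ds\ \ge\ 2(\lambda-\lambda^*)\int_{s_0}^{s_1}\mathbf 1_{V(s)}(\phi)\,ds-4. \tag{5}$$

### B. Integration in direction

Let $f^*$ be the $2\pi$-periodic function given on $[-\pi,\pi]$ by
$$f^*(\theta)=\mathbf 1_{(-\alpha,\alpha)}(\theta)\,(|\sin\theta|-c).$$
It is the profile of $f$ along an optimal circle. By (1),
$$\int f^*(\theta)\,d\theta=0,\qquad\int f^*(\theta)\cos\theta\,d\theta=-c^2. \tag{6}$$

**Proposition 5.1.** *Under Assumption 4.1, $E(s)\ge0$ wherever it is defined. Moreover, there are an absolute constant $\varepsilon_0>0$ and a sign $\chi\in\{-1,1\}$, independent of $s$, with the following property. If $E(s)<\varepsilon_0$, then for some angle $\psi$ and some $r\in[0,1]$,*
$$\int|f(s,\phi)-f^*(\phi-\psi)|\,d\phi=E(s),\qquad \dot x(s)=\chi\,r\,n_{\psi+\pi/2},\qquad 1-r\le2E(s). \tag{7}$$

*Proof.* We fix $s$, omit it from the notation, and set $r=\|\dot x\|$.

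*Step 1: choice of angles.* Choose the origin of angles so that $\dot z_\phi=r\sin\phi$. After replacing $\phi$ by $\pi-\phi$ if necessary, $D(0)\le0$. Let $\phi_0\in[0,\pi)$ be the first zero of $D$. The function $g=\sigma\dot z_\phi$ is $\pi$-periodic and satisfies
$$g\le r|\sin\phi|\ \text{ everywhere},\qquad g\le0\ \text{ on }(0,\phi_0).$$
These properties survive a shift of the origin by $\pi$. By Lemma 4.2(ii), we may therefore assume that $\phi_0\in V_0$. Lemma 4.3 then gives
$$[\phi_0-\pi/3,\ \phi_0+\pi/3]\subset V. \tag{8}$$

*Step 2: the inequality.* We have $f\le(|\sin\phi|-c)_+$ everywhere, and the right-hand side equals $f^*$ outside $(-\beta,\beta)$. By (6), its integral is
$$Q=\int_{-\beta}^{\beta}(c-|\sin\phi|)\,d\phi=2(c\beta-1+\cos\beta)=0.552\ldots$$

If $\phi_0\ge\beta$, then $f\le-c$ on $(\phi_0-\beta,\phi_0)$ by (8). Hence $E\ge c\beta-Q>0.03$.

If $\phi_0<\beta$, then $[\phi_0-\beta,\beta]\subset V$, so $f\le f^*$ outside $(-\beta,\phi_0-\beta)$. On that interval $f\le0$, while on $(0,\phi_0)$ we have $f^*-f\ge\sin\phi$. As $c=\sin\beta$, it follows that
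$$E=\int(f^*-f)\,d\phi\ \ge\ \int_0^{\phi_0}\big(\sin\theta+\sin(\beta-\theta)-\sin\beta\big)\,d\theta.$$
The last integrand is positive on $(0,\beta)$. This proves that $E\ge0$.

*Step 3: near equality.* If $\varepsilon_0$ is small enough, Step 2 shows that $E<\varepsilon_0$ forces $\phi_0\le\pi/3-\beta$. Then $[-\beta,\beta]\subset V$ by (8), so $f\le f^*$ everywhere and $\int|f-f^*|=E$. For $\beta\le|\phi|\le\alpha$, we have $f\le(r|\sin\phi|-c)_+\le rf^*$. Hence $E\ge(1-r)Q\ge(1-r)/2$.

Return to the original angles, and let $\psi$ be the direction that served as the origin. Since $f^*$ is even, the first and third claims of (7) hold, and $\dot x=\pm r\,n_{\psi+\pi/2}$.

*Step 4: the sign does not depend on $s$.* The complex function $\Xi=\mu_++\mu_-+iD$ is continuous and odd, and it never vanishes by Lemma 4.2. Its winding number with respect to $\phi$ is therefore the same at all interior times. We compute it when $E<\varepsilon_0$, writing $\theta=\phi-\psi\in[-\pi,\pi]$.

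Suppose that $V_0$ contains an angle with $|\theta|\ge5\pi/12$. By Lemma 4.3, $V$ then contains the interval $\alpha\le\theta\le3\pi/4$ or its mirror image. There $f^*-f\ge c-|\sin\theta|$, which is impossible for small $\varepsilon_0$.

By Lemma 4.2(ii), $D$ thus has no zero for $5\pi/12\le\theta\le7\pi/12$, so $g$ has constant sign on that interval. For small $\varepsilon_0$ this sign is positive, since otherwise $f\le0$ there while $f^*>1/5$.

Also, every zero of $D$ with $|\theta|\le\pi/2$ belongs to $V_0$, so $\Xi$ is real and positive at such a zero. As $\theta$ runs from $-\pi/2$ to $\pi/2$, $\Xi$ therefore joins two opposite non-real numbers without meeting the negative real axis. Its argument increases by $\pi\sigma(\psi+\pi/2)$. By oddness, the winding number is $\sigma(\psi+\pi/2)$. Since $g(\psi+\pi/2)>0$, this is the sign of $\langle n_{\psi+\pi/2},\dot x\rangle$.

We take $\chi$ to be this winding number. If no time satisfies $E<\varepsilon_0$, either sign will do. ∎

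## VI. OPTIMALITY OF CIRCULAR MOTION

We first identify the threshold.

**Theorem 6.1.** *A path of level $\lambda$ exists on $[0,\infty)$ if and only if $\lambda\le\lambda^*$. If a path on $J$ has level $\lambda>\lambda^*$, then*
$$|J|\le\Big(2+\frac{3}{\lambda-\lambda^*}\Big)T.$$

*Proof.* Existence follows from Lemma 3.2. Let $\lambda>\lambda^*$ and normalise as in Assumption 4.1. Since $\lambda\le1$, the bound is clear if $|J|\le3\ell$. Otherwise, take $[s_0,s_1]$ as in (5). Lemmas 4.2(ii) and 4.3 give $|V(s)|\ge2\pi/3$. Integrating (5) in $\phi$ and using Proposition 5.1, we obtain
$$0\ge-\int_{s_0}^{s_1}E\,ds=\int F\,d\phi\ge\frac{4\pi}{3}(\lambda-\lambda^*)S-8\pi.$$
Valleys exist, so $\ell\ge2$ and $S\le3\ell/(\lambda-\lambda^*)$. The times that are not interior have total length at most $2\ell$. ∎

The second result describes the cost of the constraint in terms of travel speed.

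**Theorem 6.2.** *There is an absolute constant $C$ such that every path of level $\lambda\le\lambda^*$ satisfies*
$$\|x(t')-x(t)\|\le CU\big((\lambda^*-\lambda)|t'-t|+T\big)\qquad\text{for all }t,t'\in J. \tag{9}$$
*Conversely, let $\epsilon=(\lambda^*-\lambda)/(1+\lambda^*)$. For every $\epsilon U$-Lipschitz map $\zeta:\mathbb R\to\mathbb R^2$, the map $\zeta+(1-\epsilon)x^*$ is a path of level $\lambda$.*

*Proof.* The last map is $U$-Lipschitz, and its windows have width at least $(1-\epsilon)\lambda^*UT-\epsilon UT=\lambda UT$.

For $\lambda\le1/3$, (9) follows from the speed bound. For $\lambda>1/3$, normalise, take $[s_0,s_1]$ as in (5), and set $K=2(\lambda^*-\lambda)S+4$. Then $F\ge-K$ and $\int F\,d\phi=-\int_{s_0}^{s_1}E\,ds\le0$. Therefore
$$\int_{s_0}^{s_1}E\,ds\le2\pi K,\qquad\int|F|\,d\phi\le4\pi K.$$

Let $G(s)=\int f(s,\phi)\,n_{\phi+\pi/2}\,d\phi$. If $E(s)<\varepsilon_0$, then (6) and (7) give $\|G+c^2n_{\psi+\pi/2}\|\le E$, and hence $\|G+\chi c^2\dot x\|\le3E$. Since $G$ and $\dot x$ are bounded, the inequality $\|G+\chi c^2\dot x\|\le C_1E$ holds at almost every interior time, with an absolute constant $C_1$. Integrating it yields
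$$c^2\|x(s_1)-x(s_0)\|\le\int|F|\,d\phi+C_1\int_{s_0}^{s_1}E\,ds\le2\pi(2+C_1)K.$$
Times that are not interior, and intervals shorter than $\ell$, add at most $3\ell$ to the displacement. This proves (9). ∎

Finally, we determine the case of equality.

**Theorem 6.3.** *Every path of level $\lambda^*$ defined on $\mathbb R$ is an optimal circle.*

*Proof.* Normalise, so that $c\ell=2$. For $\phi\in V(s)$, let $b$ and $m$ be the right end and the minimum of the valley containing $s$. Define the bounded storage function
$$B(s)=\int_{V(s)}\int_s^bf(t,\phi)\,dt\,d\phi=\int_{V(s)}\Big[1-\sigma(s,\phi)\big(z_\phi(s)-m\big)-c(b-s)\Big]d\phi. \tag{10}$$
The integral of $f$ over a valley $W$ is $c(\ell-|W|)$. Thus, for $s_0<s_1$,
$$B(s_1)-B(s_0)=\int_{s_0}^{s_1}E\,ds+c\int\sum_W(\ell-|W|)\,d\phi\ \ge0, \tag{11}$$
where the sum is over the valleys of $z_\phi$ whose left end lies in $[s_0,s_1)$.

Steps 1–3 show that $x$ is an optimal circle if $B$ is constant. Step 4 shows that $B$ is constant.

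*Step 1: the path is $\mathcal C^1$.* Suppose that $B$ is constant. By (11), $E=0$ almost everywhere, and for almost every $\phi$ all valleys have length $\ell$. Call such angles *regular*. By (7), for almost every $s$ there is an angle $\psi(s)$ such that
$$V(s)=(\psi(s)-\alpha,\psi(s)+\alpha)\ \text{up to a null set},\qquad\dot x(s)=\chi\,n_{\psi(s)+\pi/2}. \tag{12}$$
Indeed, $f^*\neq0$ almost everywhere on this arc, and $f<0$ at any point of $V(s)$ outside its closure.

A given time $s$ can be an end of a valley for a regular $\phi$ only if $n_\phi$ is orthogonal to one of the vectors $x(s\pm\ell)-x(s)$. These vectors are non-zero, because a closed curve of width at least $1$ has length at least $\pi>\ell$ [10, Corollary 2.4]. So this happens for finitely many regular angles only. By dominated convergence, $s\mapsto\mathbf 1_{V(s)}$ is continuous in $L^1$. We can therefore choose $\psi:\mathbb R\to\mathbb R$ continuous, and (12) then holds for all $s$.

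*Step 2: identification of the valleys.* Let $O_\phi$ be the open set of times at which $\psi$ is at distance less than $\alpha$ from $\phi+2\pi\mathbb Z$. For almost every $\phi$, the following properties hold for both $\phi$ and $\phi+\pi$:

- the angle is regular;
- the union of its valleys equals $O_\phi$ up to a null set;
- no element of $\phi\pm\alpha+2\pi\mathbb Z$ is a local extreme value of $\psi$.

The second property follows from (12) and Fubini's theorem. The third holds because a real function has at most countably many local extreme values.

Fix such a $\phi$. On a valley, the distance from $\psi$ to $\phi+2\pi\mathbb Z$ is at most $\alpha$ by continuity, and the third property excludes equality. So the valleys lie in $O_\phi$.

Suppose that two valleys share an end $t$. Then $\dot z_\phi(t)=0$, so $\psi(t)\in\phi+\pi\mathbb Z$. On the other hand, the interval from the last bottom of the first valley to the first bottom of the second is a valley of $z_{\phi+\pi}$ containing $t$. Hence $\psi(t)$ is within $\alpha<\pi$ of both $\phi$ and $\phi+\pi$ modulo $2\pi$, a contradiction.

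The valleys are locally finite, have no common ends, and fill $O_\phi$ up to a null set. They are therefore its components. In particular:

**(V)** *For almost every $\theta\in\mathbb R$, each component of $\{\theta<\psi<\theta+2\alpha\}$ is an interval $(a,a+\ell)$ with $z_{\theta+\alpha}(a)=z_{\theta+\alpha}(a+\ell)$.*

*Step 3: the path is a circle.* If $\psi$ were not monotone, its maximum or its minimum on some compact interval would differ from both end values. Consider the case of a maximum, the other being symmetric. As $\theta$ increases to this maximum, the components in (V) that contain a fixed maximiser shrink strictly. This contradicts their constant length.

After a reflection of the plane, $\psi$ is thus non-decreasing. It maps onto $\mathbb R$, since the components in (V) are bounded. For almost every $\theta$ there is a unique time $t(\theta)$ at which $\psi=\theta$, and (V) gives $t(\theta+2\alpha)=t(\theta)+\ell$. It follows that $\psi(s+\ell)=\psi(s)+2\alpha$ for all $s$.

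Identify $\mathbb R^2$ with $\mathbb C$. By (12), $\dot x(s+\ell)=e^{2i\alpha}\dot x(s)$. Since $e^{2i\alpha}\ne1$, we can choose the origin so that $x(s+\ell)=e^{2i\alpha}x(s)$. At $s=t(\theta)$, the last condition in (V) reads
$$0=\operatorname{Re}\big(e^{-i(\theta+\alpha)}(e^{2i\alpha}-1)x(s)\big)=-2c\operatorname{Im}\big(e^{-i\psi(s)}x(s)\big).$$
By (12), this means that $\langle x(s),\dot x(s)\rangle=0$. The identity extends to the closure of the set of these times.

The complement of that closure consists of bounded intervals on which $\psi$ is constant. On such an interval, $\langle x,\dot x\rangle$ would have derivative $1$ and vanish at both ends. So there are no such intervals, and $\|x\|$ is constant. The path is a unit-speed circle that turns by $2\alpha$ in time $\ell$, as required.

*Step 4: $B$ is constant.* Let $\mathcal X$ be the set of normalised paths of level $\lambda^*$ on $\mathbb R$ with $x(0)=0$, endowed with locally uniform convergence. It is compact and metrisable by the Arzelà–Ascoli theorem. The shifts $\mathcal S_sx=x(s+\cdot)-x(s)$ act continuously on it, and $B(s)=\mathcal B(\mathcal S_sx)$, where $\mathcal B$ is the value of (10) at $s=0$.

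By Lemma 4.1(ii), the set of pairs $(x,\phi)$ with $\phi\in V(0)$ is open, and $b$ is lower semicontinuous on it. Since $m=z_\phi(b)-1$ and $D$ is continuous, $\mathcal B$ is a bounded Borel function.

By invariance under isometries, $\mathcal B$ takes the same value $B^*$ at all optimal circles. It is also continuous at each of them. Indeed, $z_\phi$ is then a sinusoid with oscillation $2/(1-\cos\alpha)>1$. Any limit of valleys of nearby paths is an interval on which this sinusoid has oscillation $1$ and is maximal at both ends, so it is the closure of a valley. Together with Lemma 4.1(ii), this shows that the integrand of (10), extended by zero, converges unless $0$ is an end or a bottom of a valley of the circle. Only three angles are excluded, so dominated convergence applies.

The set of limit points of $\mathcal S_sx$ as $s\to+\infty$ is non-empty, compact and shift-invariant. A continuous self-map of a compact metric space has an invariant Borel probability measure, by the Krylov–Bogolyubov theorem [14, Chapter 6]. Take such a measure for $\mathcal S_1$ on this set. For each positive integer $N$, the function $\mathcal B\circ\mathcal S_N-\mathcal B\circ\mathcal S_{-N}$ is non-negative by (11) and has mean zero. Almost every path of the limit set thus has a constant storage function, and is an optimal circle by Steps 1–3.

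Consequently $B(s_j)\to B^*$ along some sequence $s_j\to+\infty$. The same argument applies at $-\infty$. Since $B$ is non-decreasing, it is constant. ∎

**Remark 6.1.** By compactness, Theorem 6.3 also describes nearly optimal paths. For all $\varepsilon,N>0$, there are $\lambda<\lambda^*$ and $N'>N$ such that every path of level $\lambda$ on $[-N'T,N'T]$ stays within $\varepsilon UT$ of an optimal circle on $[-NT,NT]$.

## VII. APPLICATION: BEARING-ONLY ACTIVE SLAM

We return to system (2), with $\rho=UL\Delta$. The upper bounds below hold for every admissible input sequence, and hence for every controller, whatever its prediction horizon.

**Corollary 7.1.** *Let $L\ge5$.*

(i) *If $\lambda>\lambda^*$, no admissible input keeps $w(X_t)\ge\lambda\rho$ for more than $\big(2+3/(\lambda-\lambda^*)\big)L$ consecutive steps.*

(ii) *Sampling the circle (4) with $T=(L-1)\Delta$ gives $w(X_t)\ge\lambda^*(1-2/L)\rho$ for every window.*

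(iii) *For $d\ge2\rho$, with an absolute implied constant,*
$$\sup_{(u_t)}\ \liminf_{t\to\infty}\ \min_{\|\bar p-x_t\|=d}\delta_t(\bar p)=\frac{\rho}{2d^2}\Big(\lambda^*+O\Big(\frac1L+\frac\rho d\Big)\Big).$$

*Proof.* (i) Interpolate the positions linearly. Every closed interval of duration $L\Delta$ contains $L$ consecutive sampling times, so Theorem 6.1 applies with $T=L\Delta$.

(ii) The inputs are admissible because chords are shorter than arcs. Each step turns by the angle $\theta=2\alpha/(L-1)$, and $R\theta=U\Delta$. The arc stays within $R\theta^2/8$ of the sampled polygon. Sampling therefore reduces the width $\lambda^*(L-1)U\Delta$ by at most $U\Delta\theta/4$, which is less than $\lambda^*U\Delta$ for $L\ge5$.

(iii) Combine (i) and (ii) with (3). ∎

By Proposition 3.1(i), for small noise, long windows and distant landmarks, the smallest sustainable diameter of $\mathcal P_t$ in the worst direction is, to leading order,
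$$\frac{4}{\lambda^*}\,\frac{\nu d^2}{\rho}\approx11.04\,\frac{\nu d^2}{UL\Delta}.$$
It is obtained on a circle of radius about $0.2145\rho$. By Barbier's theorem, a trajectory whose period is the window length cannot do better than $4\pi\approx12.57$ in place of $11.04$.

Theorem 6.2 also gives a way to reach a target while keeping any level $\lambda<\lambda^*$. One takes for $\zeta$ a trajectory that converges to the target with speed at most $\epsilon U$. Sampling as in (ii) lowers the level by at most $2\lambda^*/L$, and the robot ends within $0.215\rho$ of the target. By (9), no continuous-time path of level $\lambda$ travels faster in the long run by more than a constant factor.

**Remark 7.1.** The function $\phi\mapsto w_\phi(X_t)$ is $\rho$-Lipschitz. If the baseline is only required for a finite set of bearings that comes within $\varepsilon$ of every direction at each time, the upper bound $\lambda^*$ therefore becomes $\lambda^*+\varepsilon$. The upper bounds do not apply to a single landmark of known bearing, since the robot can then move across the line of sight.

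**Remark 7.2.** The smallest eigenvalue of the Grammian $\mathcal O$ lies between $\delta_t^2$ and $L\delta_t^2$. Corollary 7.1 thus gives a necessary condition for the constraint of [3] to remain feasible for landmarks in all directions. It does not give the sharp threshold for the Grammian itself.

## VIII. CONCLUSION

For a planar robot with bounded speed, the largest width that can be maintained on every moving window is $0.3623\ldots$ times the distance it can travel in one window. Among paths defined for all past and future times, only a circle covering about $267^\circ$ per window achieves it. The attainable long-run speed vanishes linearly at this threshold. These results determine, to leading order, the sustainable accuracy of bearing-only moving-window mapping with known positions, small bounded noise and distant landmarks in all directions. The corresponding thresholds for the Observability Grammian and for motion in three dimensions are left open.
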